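# The Price of Path Independence in Principal Component Analysis for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward and backward tree-line PCA produce the same nested subspaces when the starting tree is fixed. We ask how much of this survives when the starting tree is fitted to the data, as the center is in Euclidean PCA. The residual of a subspace is the sum of the symmetric-difference distances from the data to it. Let $\Pi(N)$ be the least factor such that every data set of $N$ rooted labeled trees has a nested sequence of subspaces whose residual is within this factor of the optimum in every dimension. We prove that, as $N\to\infty$,
$$\Pi(N)=4-\bigl(16\pi^2+o(1)\bigr)\Bigl(\frac{\ln\ln N}{\ln N}\Bigr)^2 .$$
The lower bound applies to every nested method and holds for binary trees under descendant correspondence. The upper bound holds for all rooted labeled trees. We also show that the best worst-case factor with one starting tree is exactly $N-1$, while a moving starting tree achieves the factor $4$ in polynomial time.

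## 1. Introduction

In Euclidean space, the best affine subspaces of dimensions $0,1,2,\dots$ for a data set can be chosen to be nested. The first of them is the mean. For this reason it does not matter whether principal component analysis (PCA) proceeds forward from the mean or backward from the whole space. Outside Euclidean space the two directions may disagree, as discussed by Marron et al. (2010).

Wang and Marron (2007) introduced tree-lines for binary trees and chose a principal line among those passing through a median tree. Aydın et al. (2009) computed optimal components from a given starting tree, and Aydın et al. (2012) studied more flexible one-dimensional objects. Alfaro et al. (2012) extended tree-line PCA to rooted labeled trees and proved *path independence*: the forward and backward components coincide. The underlying greedy property also appears in work on phylogenetic diversity by Steel (2005) and Pardi and Goldman (2005).

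The path independence theorem treats the starting tree as given. Aydın et al. (2009) use the intersection tree, and the brain artery study of Alfaro et al. (2012) uses the root. The Euclidean statement is stronger, since its subspaces are optimal among all affine subspaces, whatever their center. Our goal is to determine how close tree space can come to that statement.

We first show that the exact statement fails for three data trees. Keeping one starting tree can lose a factor arbitrarily close to $N-1$ on $N$ trees. So can backward elimination that is allowed to move the starting tree. A doubling procedure, however, always stays within a factor $4$.

Our main result determines the best factor that any nested method can guarantee, up to and including the constant in its second-order term. The factor tends to $4$, and its distance from $4$ is asymptotic to $16\pi^2(\ln\ln N/\ln N)^2$. This is a worst-case statement for large $N$. We do not determine the exact factor for any particular $N\ge3$.

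The number $4$ comes from online bidding. Doubling is a standard way to build nested approximations; see Chrobak et al. (2008) and Lin et al. (2010). Epstein et al. (2012) proved a tight factor $4$ for sequencing on an unreliable machine, and Megow and Mestre (2013) studied the related covering problem instance by instance. Our factor $4$ procedure and the basic design of our example adapt these ideas. Corrections of order $1/\log^2$ are familiar from search over a bounded range, as in López-Ortiz and Schuierer (2001).

Those results do not give the dependence on $N$, because $N$ bounds neither the sizes of the trees nor the range of the residuals. The main work here is to show that every data set allows a saving over doubling about once in every $\ln N/(2\ln\ln N)$ doublings. We use an exchange inequality for subspaces with different starting trees, and an area argument in the spirit of flux estimates for area-preserving maps (MacKay et al. (1984)).

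Section 2 defines subspaces with a free starting tree and examines the existing methods. Section 3 gives the doubling procedure. Section 4 states the sharp bound and its ingredients. The proofs are in the Appendix.

## 2. Subspaces with a Free Starting Tree

Let $\mathcal T=\{t_1,\dots,t_N\}$, $N\ge2$, be a data set of rooted labeled trees with a common root. Repetitions are allowed. Write $U$ for the support tree $\bigcup t_i$ and $\mathrm{Int}$ for the intersection tree. The weight $w(v)$ of a node $v\in U$ is the number of data trees containing it.

A *tree* is a subset of $U$ closed under taking ancestors, and $d(t,t')=|t\triangle t'|$. It is convenient to allow the empty tree. This affects no result, since adding the root to all trees of a subspace preserves inclusions and increases neither the dimension nor the residual defined below.

A tree-line begins at a starting tree $l$ and adds nodes one at a time along a downward path. The union of several tree-lines with the same starting tree consists of all unions of their members. These unions are exactly the following intervals.

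**Definition 2.1.** For trees $l\subseteq S$, the **subspace** $J=[l,S]$ is the set of trees $t$ with $l\subseteq t\subseteq S$. The nodes of $S\setminus l$ are **free**. The **dimension** $\dim J$ is the number of leaves of $S$ outside $l$.

Thus $\dim J$ is the least number of tree-lines generating $J$. It is also the largest number of pairwise incomparable free nodes, where two nodes are comparable if one is an ancestor of the other. We have $[l,S]\subseteq[l',S']$ exactly when $l'\subseteq l$ and $S\subseteq S'$.

The projection of $t$ onto $J$ is $P_J(t)=l\cup(t\cap S)$. Hence the **residual** of $J$ is
$$R(J)=\sum_{i}d(t_i,P_J(t_i))=\operatorname{in}(J)+\operatorname{out}(J),$$
where
$$\operatorname{in}(J)=\sum_{v\in l}(N-w(v)),\qquad \operatorname{out}(J)=\sum_{v\in U\setminus S}w(v).$$
This is the objective in the definitions of Alfaro et al. (2012). Let $\operatorname{opt}(k)$ be the least residual of a subspace of dimension at most $k$, over all starting trees. The subspaces attaining $\operatorname{opt}(0)$ are the median trees.

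**Definition 2.2.** A **flag** is a sequence $J_0\subseteq J_1\subseteq\cdots$ of subspaces with $\dim J_k\le k$. Its **ratio** is the least $C\in[1,\infty]$ such that $R(J_k)\le C\operatorname{opt}(k)$ for all $k$. The **price of path independence** $\Pi(N)$ is the supremum, over data sets of $N$ trees, of the least ratio of a flag.

Every forward or backward method produces a flag. The Euclidean statement corresponds to ratio $1$.

**Example 2.3.** Let $T$ consist of the root, a path of two nodes below it, and two leaves attached to the end of that path. The data set contains two copies of $T$ and the one-node tree.

The median $T$ has residual $4$, and every other single tree has residual at least $5$. A line from the root to a leaf has residual $2$. A subspace of dimension at most one containing $T$ must have a leaf, and hence the whole path, in its starting tree. Its residual is therefore at least $3$. Every flag has ratio at least $\min(5/4,3/2)$, so $\Pi(3)\ge5/4$.

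**Lemma 2.4.** *For every subspace $J$ there is a subspace $J'$ with starting tree $\mathrm{Int}$ such that $\dim J'\le\dim J$ and $R(J')\le(N-1)R(J)$.*

The next proposition describes the existing methods. By *backward elimination with a moving start* we mean the method that begins with $[\mathrm{Int},U]$ and repeatedly passes to a subspace of the current one that has smaller dimension and, subject to this, least residual.

**Proposition 2.5.**

1. *The flag of forward, or equivalently backward, components with starting tree $\mathrm{Int}$ has ratio at most $N-1$. In particular, $\Pi(2)=1$.*
2. *For $N\ge3$ and $\delta>0$, there is a data set of $N$ trees on which every flag with a common starting tree has ratio greater than $N-1-\delta$. Backward elimination with a moving start also has ratio greater than $N-1-\delta$ on this data set.*
3. *For each $N\ge3$, the residual of the best line through the median can exceed $\operatorname{opt}(1)$ by an arbitrarily large factor.*

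## 3. Dimension Reduction with a Moving Starting Tree

Subspaces can be nested by projecting one onto another. For a subspace $I$ and $J=[l,S]$, put $P_I(J)=[P_I(l),P_I(S)]$.

**Lemma 3.1.** *We have $P_I(J)\subseteq I$, $\dim P_I(J)\le\dim J$ and $R(P_I(J))\le R(I)+R(J)$. If $K\subseteq J$, then $P_I(K)\subseteq P_I(J)$.*

For real $c\ge0$, let $D(c)$ be the least dimension of a subspace with residual at most $c$. Fix a subspace $J(c)$ attaining it.

Fix also a target ratio $C$. We call a pair $(s,b)$ **reachable** if there is a finite decreasing chain of subspaces with two properties:

- For each $c\in[0,b]$, some member has dimension at most $D(c)$ and residual at most $Cc$.
- The last member has dimension at most $D(b)$ and residual at most $s$.

Increasing $s$ preserves reachability. The pair $(0,1/2)$ is reachable, since residuals are integers and every subspace with residual zero contains $[\mathrm{Int},U]$.

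A reachable pair with $b\ge\operatorname{opt}(0)$ gives a flag of ratio at most $C$. Indeed, let $J_k$ be the largest member of the chain with dimension at most $k$, and apply the first property with $c=\operatorname{opt}(k)$.

**Lemma 3.2.** *Suppose that $(s,b)$ is reachable and $s+b'\le Cb$.*

1. *The pair $(s+b',b')$ is reachable. We call this move a **bid** of $b'$.*
2. *If $K\subseteq J(b')$, $\dim K\le D(x)$ and $s+R(K)\le Cb'$, then $(s+R(K),x)$ is reachable.*

**Algorithm 3.3.** Doubling algorithm.

**Input:** A data set $\mathcal T$.

**Output:** A decreasing chain of subspaces.

Begin with $I=[\mathrm{Int},U]$. For $b=1,2,4,\dots$, replace $I$ by $P_I(J(b))$, until $\dim I=0$. Return all the subspaces visited.

**Theorem 3.4.** *The doubling algorithm can be implemented in polynomial time and gives a flag of ratio at most $4$. Thus $\Pi(N)\le4$ for all $N$.*

## 4. The Price of Path Independence in Tree Space

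**Theorem 4.1.** *As $N\to\infty$,*
$$\Pi(N)=4-\bigl(16\pi^2+o(1)\bigr)\Bigl(\frac{\ln\ln N}{\ln N}\Bigr)^2 .$$
*The same formula holds if the data are restricted to binary trees labeled by descendant correspondence.*

Descendant correspondence means that at each node the child with more descendants is placed on the left.

Throughout the rest of the paper, fix $0<\gamma\le10^{-3}$ and put
$$\Lambda=\frac{\ln N}{2\ln\ln N}.$$
The theorem says that $4-\Pi(N)\sim4\pi^2/\Lambda^2$. We always assume that $N$ is sufficiently large in terms of $\gamma$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with $\gamma$ fixed, uniformly over data sets.

The lower bound needs only two distinct data trees.

**Proposition 4.2.** *There is a data set of $N$ binary trees under descendant correspondence, $N-1$ of them equal, on which every flag has ratio at least*
$$4-\Bigl(\frac{1+6\gamma}{1-6\gamma}\Bigr)^2\,\frac{4\pi^2+o(1)}{\Lambda^2}.$$

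The upper bound begins with an exchange inequality. For a common starting tree its error term is unnecessary, and one recovers the kind of exchange used by Steel (2005).

**Lemma 4.3.** *Let $J_1,J_2$ be subspaces.*

1. *There are subspaces $K\subseteq J_1$ and $H$ such that*
$$\dim K\le\dim J_2,\qquad \dim K+\dim H\le\dim J_1+\dim J_2,$$
$$R(K)\le R(J_1)+R(J_2),$$
$$R(K)+R(H)\le R(J_1)+R(J_2)+\min\{\operatorname{out}(J_1),\operatorname{in}(J_2)\}.$$
2. *If $\dim J_1\ge\dim J_2$ and $0\le\theta\le1$, there is a subspace with dimension at most $\dim J_1-\lfloor\theta(\dim J_1-\dim J_2)\rfloor$ and residual at most $R(J_1)+\operatorname{in}(J_2)+\theta\operatorname{out}(J_2)$.*

For the next two lemmas, reachability refers to the target ratio
$$C=4\cos^2\varphi,\qquad \varphi=\frac{\pi}{(1+13\gamma)\Lambda}.$$
Put $W=(\ln\Lambda)/\Lambda$. Ordinary bids can sustain this ratio for about $\Lambda$ doublings, while $s/b$ rises from just below $2$ to just above $2$.

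**Lemma 4.4.** *If $((2-W)b,b)$ is reachable and $\gamma\Lambda/2\le\log_2(b'/b)\le(1+12\gamma)\Lambda$, then $((2+W)b',b')$ is reachable.*

To continue, we must bring $s/b$ back down. A **descent** is a pair $b\le b^*$ such that reachability of $((2+W)b,b)$ implies reachability of $((2-W)b^*,b^*)$. The central step is that descents occur often enough in every data set.

**Lemma 4.5.** *Let $B>0$ and $B'=2^{(1+10\gamma)\Lambda}B$. Every data set of $N$ trees has a descent $(b,b^*)$ with $B/200\le b\le100B'$.*

## 5. Appendix

**Proof of Lemma 2.4:**

Let $S'$ consist of $\mathrm{Int}$, the free nodes of $J$, and their ancestors. Put $J'=[\mathrm{Int},S']$. The leaves of $S'$ outside $\mathrm{Int}$ are pairwise incomparable free nodes of $J$, so $\dim J'\le\dim J$. A node outside $S'$ is not free in $J$ and has $1\le w\le N-1$. It contributes at least $1$ to $R(J)$ and at most $N-1$ to $R(J')$. ∎

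**Proof of Proposition 2.5:**

(1) We use the following theorem of Steel (2005) and Pardi and Goldman (2005). In a rooted tree with nonnegative weights, repeatedly adding a root-to-leaf path of greatest uncovered weight gives, after $k$ steps, a union of $k$ such paths of maximum weight. Give the nodes of $\mathrm{Int}$ weight zero. The theorem shows that the forward flag is optimal in each dimension among subspaces with starting tree $\mathrm{Int}$. Now apply Lemma 2.4.

(2) Let $u,m$ be large integers. The first $N-1$ data trees consist of the root, a stem of $(N-1)u$ nodes, and $m$ paths of $u$ nodes attached to the end of the stem. The last data tree consists of the root and $m$ new paths, each with $(N-1)u-1$ nodes. Taking the first data tree as starting tree and $S=U$ gives
$$\operatorname{opt}(m)\le(N-1+m)u.$$

A flag of finite ratio eventually has residual zero. If it has a common starting tree, that tree therefore contains at most the root. Its member $J_m$ then omits at least $m$ of the $2m$ pendant paths, so $R(J_m)\ge m((N-1)u-1)$. The resulting ratio tends to $N-1$ as $u,m\to\infty$.

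A step of backward elimination must leave one more pendant path without free nodes. Omitting a path of the last data tree costs $(N-1)u-1$, and every other way costs more. Thus the first $m$ steps omit those paths, and the same bound follows.

(3) In Example 2.3, use a path of $h$ nodes and $N-1$ copies of $T$. Then $T$ is the unique median and $\operatorname{opt}(1)\le N-1$. Every line through $T$ has residual at least $h+1$. ∎

**Proof of Lemma 3.1:**

A node is free in $P_I(J)$ exactly when it is free in both $I$ and $J$. A node in the starting tree of $P_I(J)$ is in the starting tree of $I$ or of $J$. A node omitted by $P_I(J)$ is omitted by $I$ or by $J$. These observations give the two inequalities. The inclusions follow because $P_I$ is monotone and takes values in $I$. ∎

**Proof of Lemma 3.2:**

Let $I$ be the last member of the chain. Append $P_I(J(b'))$. It has dimension at most $D(b')$ and residual at most $s+b'\le Cb$, so it provides the required member for all $c\in(b,b']$. This proves (1). For (2), append also $P_I(K)$, which does the same for $c\in(b',x]$. ∎

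**Proof of Theorem 3.4:**

With $C=4$, the bids $1,2,4,\dots$ lead from $(0,1/2)$ through the pairs $(2b-1,b)$. Each satisfies the condition of Lemma 3.2. Since $\operatorname{opt}(0)\le N|U|$, there are $O(\log(N|U|))$ bids.

It remains to compute $J(b)$. Let $U_v$ be the subtree of $U$ rooted at $v$. Let $G_v(k)$ be the least residual within $U_v$ using dimension at most $k$. Define $F_v(k)$ in the same way, with $v$ required to lie outside the starting tree. Then $F_v(0)=\sum_{u\in U_v}w(u)$, and
$$F_v(k)=\min\sum_uF_u(k_u)\quad(k\ge1),$$
$$G_v(k)=\min\Bigl\{F_v(k),\ N-w(v)+\min\sum_uG_u(k_u)\Bigr\}.$$
Here $u$ runs over the children of $v$, and the inner minima are over nonnegative integers with $\sum k_u\le k$. Combining the children one at a time computes these tables, and optimal subspaces, in polynomial time. ∎

**Proof of Proposition 4.2:**

*The data set.* Put
$$p=\lceil(2+10\gamma)\log_2\Lambda\rceil,\quad n=\lfloor(1-6\gamma)\Lambda\rfloor,\quad Q=\lceil\Lambda^3\rceil,\quad h=2(2^nQ)^p.$$
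For each integer $c\in[Q,2^nQ]$, form a branch consisting of a stem of $hc$ nodes followed by a full binary tree with $c^p$ leaves. This branch has at most $h(c+1)$ nodes.

Attach the branches as right children at distinct nodes of a path, called the spine, which begins at the root. Extend the spine below the last attachment by more nodes than all the branches contain together. Order the children inside the branches by their numbers of descendants. Call the resulting tree $U$.

The data set consists of $N-1$ copies of $U$ and one copy of the spine. Both trees are binary and obey descendant correspondence.

Since $2\Lambda\log_2\Lambda\sim\log_2N$ and $(1+5\gamma)(1-6\gamma)<1-\gamma$, we have
$$4h(2^nQ+1)<N-1.\tag{1}$$

*Reduction to sets of integers.* Put
$$\sqrt\varepsilon=\frac{2\pi(1+6\gamma)}n,\qquad C'=4-\varepsilon.$$
Suppose that a flag $(J_k)$ has ratio at most $C_0=C'/(1+2/Q)$. We derive a contradiction. This proves the proposition, because $C_0\ge4-\varepsilon-8/Q$.

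Let $M=\sum_cc^p$, and let $t\in[Q,2^nQ]$ be an integer. Take the spine together with branch $t$ as starting tree, and take $S=U$. This shows that $\operatorname{opt}(M-t^p)\le h(t+1)$.

Omitting any node costs at least $N-1$. By (1), the subspace $J_{M-t^p}$ therefore omits no node. Let $A_t$ be the set of $c$ whose entire stem lies in its starting tree. All leaves of the other branches are free. Regarding $A_t$ as a vector of positive integers, we obtain
$$\|A_t\|_p\ge t,\qquad\|A_t\|_1\le C_0(t+1).$$
The sets $A_t$ increase with $t$, because the flag is nested.

Start with $t_1=Q$. Put $s_j=\|A_{t_j}\|_1$ and $\nu_j=\|A_{t_j}\|_p$. As long as $\nu_j<2^nQ$, continue with $t_{j+1}=\lfloor\nu_j\rfloor+1$. Then
$$s_{j+1}\le C'\nu_j,\qquad 1\le s_j/\nu_j\le C',\qquad\nu_1\le4Q.$$
For one step, write
$$x=\frac{s_j}{\nu_j},\quad x'=\frac{s_{j+1}}{\nu_{j+1}},\quad b=\frac{s_{j+1}-s_j}{\nu_j},\quad\rho=\frac{\nu_{j+1}}{\nu_j}.$$
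The $p$-norm of the added elements is at most their sum. Hence
$$0<b\le C'-x,\qquad 1<\rho\le(1+b^p)^{1/p},\qquad x'=\frac{x+b}\rho.$$
Summing over all steps gives
$$\sum\log_2\rho\ge n-2.\tag{2}$$

*Bounding the sum.* If $b\le1$, then $\rho-1\le b/p$ and $\rho\le2$. In this case
$$x'-x=\frac{b-x(\rho-1)}\rho\ge\frac{(p-4)(\rho-1)}2\ge\ln\rho.\tag{3}$$
If $b>1$, then $\rho\le b(1+b^{-p}/p)$, and so
$$x'-x\ge1+\frac xb-x-\frac{4b^{-p}}p\ge\frac{y^2+C'\varepsilon/4}{C'-x}-\frac{4b^{-p}}p,\qquad y=x-\frac{C'}2.\tag{4}$$

Call a step *regular* if $|x-2|\le\gamma$ and $b\ge2-4\gamma$. Every other step with $b>1$ increases $x$ by at least a positive constant depending only on $\gamma$. If $|x-2|>\gamma$, this follows from the last bound in (4). Otherwise $b<2-4\gamma$, and $1+x/b-x\ge3\gamma/2$. Such a step also has $\rho\le4$.

In a regular step, $b^{-p}\le\Lambda^{-2}$, since $\log_2(2-4\gamma)\ge1-3\gamma$. The error term in (4) is therefore $o(\varepsilon)$, and
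$$x'-x\ge\Delta:=\frac{y^2+\varepsilon}{2+2\gamma}.$$

Thus $x$ increases in every step while remaining in $[1,4]$. By (3) and the preceding observations, all steps that are not regular together contribute $O(1)$ to (2).

In a regular step, $z^2+\varepsilon\le(1+2\gamma)(y^2+\varepsilon)$ for $z\in[y,y+\Delta]$. The step therefore increases $\arctan(y/\sqrt\varepsilon)$ by at least $\sqrt\varepsilon/((2+2\gamma)(1+2\gamma))$. The total increase of this arctangent is less than $\pi$. A regular step also has $\rho\le2+\gamma+o(1)$, so $\log_2\rho\le1+\gamma$. Consequently
$$\sum\log_2\rho\le O(1)+\frac{2\pi(1+\gamma)^2(1+2\gamma)}{\sqrt\varepsilon}\le O(1)+\frac{1+5\gamma}{1+6\gamma}\,n,$$
which contradicts (2). ∎

**Proof of Lemma 4.3:**

In a subspace $[l,S]$, the *twig* of a free leaf $u$ is the set of free nodes whose only descendant leaf in $S$ is $u$. Here $u$ counts as its own descendant. Nodes in different twigs are incomparable. Deleting one twig from $S$ lowers the dimension by exactly one.

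Write $J_i=[l_i,S_i]$ and put
$$K_0=[l_1\cup(l_2\cap S_1),S_1],\qquad g=\max(0,\dim K_0-\dim J_2).$$
Then $K_0\subseteq J_1$ and $R(K_0)\le R(J_1)+\operatorname{in}(J_2)$. No free node of $K_0$ lies in $l_2$.

We construct $K_1,\dots,K_g$ by deleting twigs. For $i<g$, the subspace $K_i$ has $\dim J_2+g-i$ twigs. At most $\dim J_2$ of them meet the free nodes of $J_2$, so at least $g-i$ are disjoint from $S_2$. Delete one of these of least total weight to obtain $K_{i+1}$.

Let $z_i$ be the total weight removed in the first $i$ deletions. The candidate twigs are disjoint, so
$$z_{i+1}-z_i\le\frac{\operatorname{out}(J_2)-z_i}{g-i}.$$
By induction, $z_i\le(i/g)\operatorname{out}(J_2)$ when $g>0$. The subspace $K_{\lfloor\theta g\rfloor}$ now proves (2), because $g\le\dim J_1-\dim J_2$ in that part.

For (1), first take $K=K_g$. Obtain $H$ from $J_2$ by adding all deleted nodes and their ancestors to $S_2$. Then $\dim H\le\dim J_2+g$ and $R(H)\le R(J_2)-z_g$. All the claims of (1) follow, with error term $\operatorname{in}(J_2)$.

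To obtain the error term $\operatorname{out}(J_1)$, split $U\setminus(l_1\cap l_2)$ into its components $U_v$. For subspaces whose starting trees contain $l_1\cap l_2$, the choices in these components are independent. Their dimensions add. Their residuals add too, apart from the fixed contribution of $l_1\cap l_2$. Construct $K$ and $H$ in each component as follows.

- If $v\notin l_2$, use the construction above. Its error term is zero in this component.
- If $v\in l_2$, then $v\notin l_1$. Use the construction above for $K$, and let $H$ agree with $J_1$. The error is at most the residual of $J_1$ in this component, which consists only of omitted weight.

Put $l_1\cap l_2$ in the starting trees of both $K$ and $H$. Summing gives all the claims with error term $\operatorname{out}(J_1)$. Use whichever of the two constructions has the smaller error term. ∎

**Proof of Lemma 4.4:**

Put $\lambda=2\cos\varphi$, $n=\lfloor\log_\lambda(b'/b)\rfloor$ and $r=b'/(b\lambda^n)\in[1,2)$. The angle $n\varphi$ is bounded away from $0$ and $\pi$ in terms of $\gamma$. For $-1\le j\le n$, define
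$$u_j=\frac{\sin((n-j)\varphi)+r\sin(j\varphi)}{\sin(n\varphi)},\qquad b_j=b\lambda^ju_j.$$
Then $b_0=b$, $b_n=b'$, and $b_j>0$ for $0\le j\le n$. The identity $u_{j+1}+u_{j-1}=\lambda u_j$ gives
$$Cb_{j-1}+b_{j+1}=Cb_j.$$
Thus a bid of $b_{j+1}$ leads from $(Cb_{j-1},b_j)$ to $(Cb_j,b_{j+1})$.

We have $u_0=1$, $u_n=r$ and $|u_j-u_{j-1}|=O(1/\Lambda)$. Hence $Cb_{j-1}/b_j=2+O(1/\Lambda)$ for $j=0$ and for $j=n$. Since $1/\Lambda=o(W)$, the first pair is reachable and the last gives the claim. ∎

**Proof of Lemma 4.5:**

The function $D$ is nonincreasing, integer-valued and right-continuous. Define a measure by $\mu(x,y]=D(x)-D(y)$ for $x\le y$; empty intervals have measure zero. Write
$$a(c)=\operatorname{in}(J(c)),\qquad e(c)=\operatorname{out}(J(c)),\qquad m(y)=\mu(0.96y,y].$$
For $z\le c$ and $0\le\theta\le1$, Lemma 4.3(2) gives
$$\mu(z,z+a(c)+\theta e(c)]\ge\lfloor\theta\mu(z,c]\rfloor.\tag{5}$$
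If we first replace $J(c)$ by the subspace of Lemma 2.4, it gives
$$\mu(z,z+\theta Nc]\ge\lfloor\theta\mu(z,c]\rfloor.\tag{6}$$

*Step 1: One large saving gives a descent.* Put $\kappa=10^{-6}$. Call $b$ *good* if there are $K\subseteq J(b)$ and $x\ge b$ with
$$\dim K\le D(x),\qquad R(K)\le(3-\kappa)b,\qquad b+R(K)\le(2-\kappa)x.$$
Suppose that $b$ is good. Put $b_0=b/(2-2W)$ and $s=(2+W)b_0=(1+o(1))b$. Then
$$s+b=(4-W)b_0\le Cb_0,\qquad s+R(K)\le Cb,\qquad s+R(K)\le(2-W)x.$$
By Lemma 3.2(2), $(b_0,x)$ is a descent.

We may therefore assume that no number in $[B/100,100B']$ is good. Every application of this assumption below is within that range.

*Step 2: Nesting saves dimensions.* Let $1.99b\le b'\le2.01b$ and $X=\min\{e(b),a(b')\}$. Apply Lemma 4.3(1) to $J(b)$ and $J(b')$.

If $R(H)>X+b/20$, then $R(K)\le b'+0.95b\le2.96b$ and $b+R(K)\le1.98b'$. This would make $b$ good, with $x=b'$. Hence $\dim H\ge D(X+b/20)$, and $K\subseteq J(b)$ satisfies
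$$R(K)\le b+b',\qquad\dim K\le D(b')-\mu(X+b/20,b].\tag{7}$$

Put $q=2-2\kappa$ and take $b'=qb$. If $\dim K\le D(2b)$, then $b$ is good with $x=2b$. Therefore
$$\mu(qb,2b]\ge1+\mu(X+b/20,b],\qquad X=\min\{e(b),a(qb)\}.\tag{8}$$

*Step 3: We have $a(c)>c/10$ for all $c\in[B/2,2B']$.* We first show that, for $c\in[B/20,2B']$,
$$\mu(c,2c/q]+\mu(qc,2c]\ge\tfrac15\,\mu(0.95c,c].\tag{9}$$
If $a(c)>c/10$, then $e(c)<0.9c$, and (8) with $b=c$ proves (9). If $a(c)\le c/10$, then (5) with $z=0.15c$ and $\theta=1/5$ gives
$$\mu(0.15c,0.45c]\ge\bigl\lfloor\tfrac15\,\mu(0.15c,c]\bigr\rfloor.\tag{10}$$
Now (8) with $b=c/q$ gives $\mu(c,2c/q]\ge1+\mu(0.15c,0.45c]$, which again proves (9).

Let $y\in[B/20,B']$, and sum (9) over the numbers $c=y(2/q)^i$ in $[y,1.01y]$. There are more than $5000$ of them. The intervals on the left are disjoint and lie in $(y,2.02y]$. Each interval on the right contains $(0.96y,y]$. Hence
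$$\mu(y,2.02y]\ge1000\,m(y).\tag{11}$$

Suppose now that $c\in[B/2,2B']$ and $a(c)\le c/10$. Put $M=\mu(0.15c,c]$. The $27$ intervals $(0.96y,y]$ with $y=0.45c\,(0.96)^i$, $0\le i\le26$, cover $(0.15c,0.45c]$. For each of them, $(y,2.02y]\subseteq(0.15c,c]$. Thus (11) gives
$$\mu(0.15c,0.45c]\le0.027M.$$
On the other hand, (8) with $2b=0.45c$ and (10) give
$$\mu(0.15c,0.45c]\ge\max\{1,\lfloor M/5\rfloor\}\ge M/10.$$
These bounds contradict each other, since $M\ge1$.

It follows that $e(b)<0.9b$ for $b\in[B/2,2B']$. For such $b$, both (7) and (8) hold with $\mu(0.95b,b]$ in place of $\mu(X+b/20,b]$.

*Step 4: Many bids can be discounted.* Put $y_i=(2+6\gamma)^iB$, and let $n$ be the largest index with $y_n\le B'$. Then $n\ge(1+4\gamma)\Lambda$. By (8) and Step 3,
$$m(y_0)\ge1,\qquad m(y_{i+1})\ge\mu(qy_i,2y_i]\ge m(y_i).$$
Apply (6) with $z=0.96y_0$, $c=y_n$ and $\theta=0.04y_0/(Ny_n)$. This gives
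$$m(y_n)\le50N\,\frac{y_n}{y_0}\,m(y_0)=N^{1+o(1)}m(y_0).$$
The number of indices with $m(y_{i+1})>\Lambda^{2-\gamma}m(y_i)$ is therefore at most
$$\frac{(1+o(1))\ln N}{(2-\gamma)\ln\Lambda}\le(1+\gamma)\Lambda.$$
Call the other indices in $\{0,\dots,n-1\}$ *slow*. There are at least $\gamma\Lambda$ of them.

Put $\eta=\Lambda^{-2+\gamma/2}$. For a slow index $i$, consider $x\in[(2+2\gamma)y_i,(2+4\gamma)y_i]$. Call $x$ *cheap* if $\mu((1-\eta)x,x]\le m(y_i)$. Integrating over this interval and using Fubini's theorem gives
$$\int\mu((1-\eta)x,x]\,\frac{dx}x\le2\eta\,m(y_{i+1})\le2\Lambda^{-\gamma/2}m(y_i).$$
So the numbers that are not cheap have $dx/x$-measure $o(1)$ in the interval. The cheap ones have measure at least $\gamma/2$. The set $Z\subseteq[2B,B']$ of all cheap numbers thus satisfies
$$\int_Z\frac{dx}x\ge\frac{\gamma^2\Lambda}2.\tag{12}$$

Let $x$ be cheap for the index $i$, and suppose that $|2b/x-1|\le\gamma/2$. Then $b\in[y_i,1.01y_i]$, so $\mu(0.95b,b]\ge m(y_i)$. Applying (7) with $b'=(1-\eta)x$ gives a subspace $K\subseteq J(b)$ with
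$$R(K)\le b+(1-\eta)x,\qquad\dim K\le D(x).$$
Lemma 3.2(2) now yields the following rule.

> If an ordinary bid $b$ is followed by a permitted bid $x\in Z$ with $|2b/x-1|\le\gamma/2$, then the first coordinate of the resulting pair may be reduced by $\eta x$.

*Step 5: The discounts combine into a descent.* We use discounts only at every second bid. For integers $j$ of one parity, put
$$Z_j=\{\beta\in[1,2):2^jB\beta\in Z\}.$$
For the other parity put $Z_j=\varnothing$. By (12), the parity can be chosen so that the Lebesgue measures satisfy
$$\sum_j|Z_j|\ge\gamma^2\Lambda/4.$$

At time $j$, represent a pair by
$$(s,b)=2^jB\,(2\beta-\xi,\ \beta).$$
Put $\varepsilon=3(4-C)=O(\Lambda^{-2})$. From the point $(\beta,\xi)$ at time $j-1$, bid $2^{j-1}B(2\beta+\xi-\varepsilon)$. This bid is permitted when $\beta\le3$, because then $4\beta-\varepsilon\le C\beta$. Including the discount, it leads at time $j$ to
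$$\Phi_j(\beta,\xi)=(\beta',\xi'),\qquad\beta'=\beta+\frac{\xi-\varepsilon}2,\qquad\xi'=\xi-\frac\varepsilon2+\eta\,\mathbf 1_{Z_j}(\beta').$$
The rule of Step 4 justifies this along any trajectory that has $1/2\le\beta\le3$ and $|\xi|\le4W$ throughout and begins with an undiscounted bid. Indeed, consecutive bids then have ratio $2+o(1)$, and a discounted bid has $\beta'\ge1$.

Each $\Phi_j$ is a composition of two measurable shears. It is therefore an area-preserving bijection of the plane. Define
$$\Omega=[1,2]\times[-3W,3W],\qquad E_j=Z_j\times[-3W,-3W+\eta-\varepsilon).$$
Then $E_j\subseteq\Omega$, and $E_j$ has area at least $\eta|Z_j|/2$. A point of $E_j$ has $\xi<-3W$ both one and two steps earlier. In particular, $E_j$ is disjoint from $\Phi_j(\Omega)$.

Put $A_0=\varnothing$ and
$$A_j=(\Phi_j(A_{j-1})\cap\Omega)\cup E_j\qquad(1\le j\le(1+10\gamma)\Lambda).$$
Suppose that no point of any $A_{j-1}$ is mapped to a point with $\xi>3W$. A point that leaves $\Omega$ in any other way lies within $2W$ of a vertical side or within $\varepsilon$ of the bottom. Such points have total area $O(W^2)$. Adding the gains and losses of area over all steps gives
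$$6W=\operatorname{area}(\Omega)\ge\frac{\eta\gamma^2\Lambda}8-O(W^2\Lambda).$$
This is impossible, since $\eta\Lambda=\Lambda^{-1+\gamma/2}$, whereas $W$ and $W^2\Lambda$ are $O((\ln\Lambda)^2/\Lambda)$.

Some trajectory therefore passes from a set $E_j$, through $\Omega$, to a point with $\xi>3W$. Start it at time $j-2$, so that its first bid is undiscounted. Along it, $1-o(1)\le\beta\le2+o(1)$ and $|\xi|\le4W$, so all its moves are valid.

At its beginning $\xi<-3W$, and hence $s\ge(2+W)b$. At its end $\xi>3W$, and hence $s\le(2-W)b$. Its first and last values of $b$ form a descent, and the first lies in $[B/200,100B']$. ∎

**Proof of Theorem 4.1:**

Take $C=4\cos^2\varphi$. The pair $((2-W)b,b)$ is reachable for $b=1/2$.

Given any reachable pair of this form, apply Lemma 4.5 with $B=2^{\gamma\Lambda}b$. The resulting descent $(b',b^*)$ satisfies
$$\gamma\Lambda-8\le\log_2(b'/b)\le(1+11\gamma)\Lambda+7.$$
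Lemma 4.4 reaches $((2+W)b',b')$, and the descent then reaches $((2-W)b^*,b^*)$. Since $b^*\ge2b$, finitely many repetitions take the second coordinate past $\operatorname{opt}(0)$. This gives a flag of ratio at most $C$. Hence
$$\Pi(N)\le4-\frac{4\pi^2+o(1)}{(1+13\gamma)^2\Lambda^2}.$$
Proposition 4.2 gives the corresponding lower bound, using binary trees under descendant correspondence. As $\gamma$ can be arbitrarily small,
$$4-\Pi(N)\sim\frac{4\pi^2}{\Lambda^2}=16\pi^2\Bigl(\frac{\ln\ln N}{\ln N}\Bigr)^2,$$
both for the general class and for the restricted one. ∎
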